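\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Convergence Proof for High-order Backpropagation\\ in the Neural Stochastic Differential Equation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural stochastic differential equation model can be trained by backpropagation along one sample path per iteration. For a high-order version of this algorithm, Sheng, Song, Peng and Dong [arXiv:2509.06292] bounded the mean-square error of the parameters by $C(N/K+N^{-2})$, where $N$ is the number of layers and $K$ the number of training steps. We give a short and self-contained proof of their theorem, under weaker hypotheses. One summation by parts against the variational process shows that the sample-wise gradient has bias $O(1/N)$, and the iterates can then be compared directly with the exact optimal control. The proof uses no backward stochastic differential equation, no parabolic equation and no discrete optimal control. It also gives the same rate for the sample-wise Euler algorithm.
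\end{abstract}

\noindent\textbf{Keywords:} Neural stochastic differential equation; Sample-wise backpropagation; Stochastic gradient descent; Error estimate.

\section{Introduction}

In a neural stochastic differential equation (Neural SDE) model, the hidden layers are the time steps of an SDE, and the noise measures the uncertainty of the output \cite{kong}. Training such a model is a stochastic optimal control problem. The gradient of its cost is usually expressed through the solution $(Y,Z)$ of an adjoint backward SDE (BSDE), and the standard schemes for that equation require conditional expectations over the whole state space. Sample-wise backpropagation \cite{abcz} avoids them by running the backward scheme along a single simulated path.

Several error estimates are available for strongly convex costs. Gong, Liu, Tang, Zhao and Zhou \cite{gong} proved first-order convergence of a gradient projection method in which the BSDE is solved by the Euler scheme. For the sample-wise Euler algorithm with $N$ layers and $K$ iterations, Archibald, Bao, Cao and Sun \cite{abcs} obtained the mean-square bound $C(N/K+N^{-1})$. Sun and Bao \cite{sunbao} reached $C(1/K+N^{-2})$ with batches and a higher-order forward scheme. Han and Xu \cite{hanxu} treated fractional noise at a fixed depth, where no discretization error arises.

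Sheng, Song, Peng and Dong \cite{sspd} kept the single sample and the Euler forward step, took a high-order backward scheme from \cite{zlf,zzj}, and proved the bound $C(N/K+N^{-2})$. Their proof identifies the conditional mean of the sample-wise solution with a classical numerical solution of the BSDE. It then invokes three external results: an error estimate for that numerical solution, the nonlinear Feynman--Kac formula with $C^4$ regularity of the parabolic equation, and the weak error estimate for the Euler scheme. Finally it introduces the best piecewise constant control and estimates its distance both to the iterates and to the exact optimum. The proofs in \cite{abcs,sunbao} also pass through a BSDE error estimate and a discrete optimum.

In this paper we prove the theorem of \cite{sspd} without any of these steps. We pair the sample-wise backward solution with the variational process of the exact state and sum by parts. The noise coefficient does not depend on the state, so the main errors left over are those of the rectangle rule for time integrals, and It\^o's formula shows that they are of first order. No approximation of the process $Z$ has to be estimated. Since the projection onto the admissible set acts pointwise in time, the algorithm is then a biased stochastic gradient method for the continuous problem itself, and one induction finishes the proof. The tools are It\^o's formula and isometry, Gronwall's inequality, and the independence of uncorrelated jointly Gaussian variables. We do not need ellipticity or any regularity of the optimal control.

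The individual devices are known. The rectangle rule estimate is the usual reason why the Euler scheme has strong order one for additive noise \cite{kp}. Summation by parts between a tangent and an adjoint recursion underlies pathwise adjoint methods \cite{gg}; see also \cite[Theorem 4.3]{hanxu}. Geiersbach and Wollner \cite{gw} treated discretization error as a gradient bias in PDE-constrained optimization, and the final induction is standard in stochastic approximation \cite{chung,njls}. Our contribution is the direct proof of the bias estimate (Proposition~\ref{prop:bias}) and the resulting short route to the theorem.

Section~\ref{sec:method} describes the problem and the algorithm. Section~\ref{sec:conv} contains the proof, and Section~\ref{sec:ex} gives an example in which the error can be computed exactly.

\section{The high-order sample-wise backpropagation method}\label{sec:method}

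This section sets out the model and the algorithm of \cite{sspd}. As in that paper, we write everything in one dimension; Remark~\ref{rem:dim} covers higher dimensions.

\subsection{Neural SDE and stochastic optimal control}

Let $W$ be a Brownian motion, independent of the input and label $(X_0,\Gamma)$. For a deterministic control $u\in L^2[0,T]$, the state and the cost are
\begin{equation}\label{eq:state}
\mathrm{d}X_t=b(X_t,u_t)\dd t+\sigma(u_t)\dd W_t,\qquad
J(u)=\E\Big[\int_0^T r(X_t,u_t)\dd t+\Phi(X_T,\Gamma)\Big].
\end{equation}
Training means minimizing $J$ over $\K=\{u\in L^2[0,T]: u_t\in\mathcal{C}\text{ a.e.}\}$, where $\mathcal{C}\subset\R$ is nonempty, closed and convex. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2[0,T]$, and $\|\xi\|_\Omega=(\E|\xi|^2)^{1/2}$.

\begin{assumption}\label{ass:smooth}
The functions $b,r,\sigma$ are continuously differentiable, $\E|X_0|^2$ and $\E|\Phi(0,\Gamma)|$ are finite, and there is a constant $L$ such that:
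\begin{itemize}
\item[(a)] each $\varphi\in\{b,b_x,b_u,r_x,r_u\}$ is $C^2$ in $x$, with $|\varphi|,|\varphi_x|,|\varphi_{xx}|\le L$;
\item[(b)] $|\sigma|,|\sigma_u|,|\Phi_x|\le L$, and $\Phi_x$ is $L$-Lipschitz in $x$.
\end{itemize}
\end{assumption}

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $L$, $T$ and the parameters $\lambda,\theta,M$ introduced below.

\subsection{The gradient}

For $u,v\in L^2[0,T]$, the variational process $V$ solves
\begin{equation}\label{eq:V}
\mathrm{d}V_t=\big(b_x(X_t,u_t)V_t+b_u(X_t,u_t)v_t\big)\dd t+\sigma_u(u_t)v_t\dd W_t,\qquad V_0=0.
\end{equation}
It\^o's isometry and Gronwall's inequality give $\sup_t\|V_t\|_\Omega\le C\|v\|_2$. The gradient of $J$ is given by the usual first variation formula
\begin{equation}\label{eq:grad}
\langle\nabla J(u),v\rangle=\E\Big[\Phi_x(X_T,\Gamma)V_T+\int_0^T\big(r_x(X_t,u_t)V_t+r_u(X_t,u_t)v_t\big)\dd t\Big].
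\end{equation}
Indeed, the difference quotient of $X$ in the direction $v$ solves \eqref{eq:V} with $b_x,b_u,\sigma_u$ replaced by their averages over a segment. These averages are bounded and converge in measure. By Gronwall's inequality and dominated convergence, the quotient tends to $V_t$ in $\|\cdot\|_\Omega$ uniformly in $t$, and \eqref{eq:grad} follows. In particular, $\|\nabla J(u)\|_2\le C$.

\begin{assumption}\label{ass:convex}
The cost $J$ has a minimizer $u^*$ in $\K$, and for some $\lambda>0$,
\[
\langle\nabla J(u)-\nabla J(u^*),u-u^*\rangle\ge\lambda\|u-u^*\|_2^2\qquad\text{for all }u\in\K.
\]
\end{assumption}

Optimality gives $\langle\nabla J(u^*),u-u^*\rangle\ge0$. Hence, for all $u\in\K$,
\begin{equation}\label{eq:mono}
\langle\nabla J(u),u-u^*\rangle\ge\lambda\|u-u^*\|_2^2,\qquad\text{and so}\qquad\|u-u^*\|_2\le C.
\end{equation}
Both assumptions follow from the hypotheses of \cite{sspd}, as we check in Remark~\ref{rem:compare}.

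\subsection{Temporal discretization and stochastic gradient descent}

Let $h=T/N$, $t_n=nh$ and $I_n=[t_n,t_{n+1})$. Let $\K_N$ consist of the controls in $\K$ that are constant on each $I_n$. Put
\[
\omega_{n+1}=\int_{I_n}\mathrm{d}W_t,\qquad
\tilde\omega_{n+1}=\int_{I_n}\Big(2-\frac{3(t-t_n)}{h}\Big)\dd W_t.
\]
The second integrand has average $1/2$ over $I_n$, and $\E\,\tilde\omega_{n+1}^2=h$.

For $u\in\K_N$, abbreviate $\varphi^n=\varphi(x_n,u_{t_n})$ for any coefficient $\varphi$. The sample-wise scheme of \cite{sspd} is, for $0\le n<N$,
\begin{equation}\label{eq:scheme}
\begin{aligned}
x_{n+1}&=x_n+hb^n+\sigma^n\omega_{n+1}, & x_0&=X_0,\\
y_n&=y_{n+1}+\tfrac h2(f_n+f_{n+1}), & y_N&=\Phi_x(x_N,\Gamma),\\
\tfrac h2z_n&=(y_{n+1}+hf_{n+1})\,\tilde\omega_{n+1},\qquad
\end{aligned}
\end{equation}
where $f_n=y_nb_x^n+r_x^n$ for $0\le n\le N$. The endpoint value $u_{t_N}$ enters only through $f_N$, and our estimates hold however it is chosen. As in \cite{sspd}, we take $h$ small enough for the implicit step to be solvable; specifically, $hL\le1$.

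The sample-wise gradient $g(u)$ is the step function whose value on $I_n$ is
\[
g_n=y_nb_u^n+z_n\sigma_u^n+r_u^n.
\]
Starting from $u^0\in\K_N$, the algorithm iterates
\begin{equation}\label{eq:sgd}
u^{k+1}=\mathcal{P}_{\K_N}(u^k-\eta_kg^k),\qquad\eta_k=\frac{\theta}{k+M},\qquad k=0,1,2,\dots
\end{equation}
Here $\theta,M>0$, the map $\mathcal{P}_{\K_N}$ is the $L^2$ projection onto $\K_N$, and $g^k$ is $g(u^k)$ computed from a fresh independent copy of $(X_0,\Gamma,W)$.

\section{Convergence analysis}\label{sec:conv}

We show that $g(u)$ has second moment $O(N)$ and bias $O(h)$, and then deduce the theorem. In Sections~\ref{sec:sample} and~\ref{sec:bias} we fix deterministic $u\in\K_N$ and $v\in L^2[0,T]$ with $\|v\|_2=1$. The direction $v$ need not be a step function. Put
\[
\bar v_n=\frac1h\int_{I_n}v_t\dd t,\qquad\xi_n=\int_{I_n}v_t\dd W_t,
\]
and note that $h\sum_n|\bar v_n|\le\sqrt T$.

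\subsection{Estimates for the sample-wise solution}\label{sec:sample}

\begin{lemma}\label{lem:bound}
Under Assumption~\ref{ass:smooth}, $|y_n|+|f_n|\le C$ for $0\le n\le N$, and $\E\|g(u)\|_2^2\le CN$.
\end{lemma}

\begin{proof}
The numbers $d_j=|y_j|$ satisfy, with $\delta=1$,
\begin{equation}\label{eq:stab}
d_N\le C\delta,\qquad d_j\le d_{j+1}+\tfrac{hL}{2}(d_j+d_{j+1})+Ch\delta.
\end{equation}
Since $hL\le1$, this implies $d_j\le(1+2hL)d_{j+1}+Ch\delta$, and hence $d_j\le C\delta$. Thus $y_n$ and $f_n$ are bounded, and $\E z_n^2\le Ch^{-2}\,\E\,\tilde\omega_{n+1}^2\le CN$.
\end{proof}

A shift by half a step turns the trapezoidal rule into a one-point rule. Set $p_n=y_n+\frac h2f_n$. Then \eqref{eq:scheme} gives
\begin{equation}\label{eq:p}
p_{n+1}=y_n-\tfrac h2f_n=p_n-hf_n.
\end{equation}
The next lemma is all that we need to know about the mean of $z_n$.

\begin{lemma}\label{lem:z}
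Under Assumption~\ref{ass:smooth}, $\big|\E[p_{n+1}\xi_n]-h\,\E[z_n]\,\bar v_n\big|\le Ch^2|\bar v_n|$ for $0\le n<N$.
\end{lemma}

\begin{proof}
If $w\in L^2(I_n)$ has average $\bar w$, the centered Gaussian variable $\int_{I_n}(w_t-\bar w)\dd W_t$ is uncorrelated with every $\omega_j$. It is therefore independent of $(X_0,\Gamma,\omega_1,\dots,\omega_N)$, and these variables determine all $y_j$ and $f_j$. Applying this to $\xi_n$ and to $\tilde\omega_{n+1}$, we get
\[
\E[p_{n+1}\xi_n]=\E[p_{n+1}\omega_{n+1}]\,\bar v_n,\qquad
h\,\E z_n=\E\big[(p_{n+1}+\tfrac h2f_{n+1})\,\omega_{n+1}\big].
\]
It remains to show that $|\E[f_{n+1}\omega_{n+1}]|\le Ch$.

Let $x_j',y_j',f_j'$ be computed with $\omega_{n+1}$ replaced by $0$, and put $\delta=|\omega_{n+1}|$. The forward recursion gives $|x_j-x_j'|\le(1+hL)^NL\delta\le C\delta$. By Lemma~\ref{lem:bound}, $|f_j-f_j'|\le L|y_j-y_j'|+C\delta$. So $d_j=|y_j-y_j'|$ satisfies \eqref{eq:stab}, and therefore $|f_j-f_j'|\le C\delta$. Since $f_{n+1}'$ is independent of $\omega_{n+1}$,
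\[
|\E[f_{n+1}\omega_{n+1}]|=|\E[(f_{n+1}-f_{n+1}')\,\omega_{n+1}]|\le C\,\E\,\omega_{n+1}^2=Ch.\qedhere
\]
\end{proof}

\subsection{The bias of the sample-wise gradient}\label{sec:bias}

We first estimate the error of the rectangle rule.

\begin{lemma}\label{lem:rect}
Let $\varphi$ be as in Assumption~\ref{ass:smooth}(a), and let either
\[
\text{(i)}\ \ \psi_t=\varphi(X_t,u_t),\ w_t=v_t,\qquad\text{or}\qquad
\text{(ii)}\ \ \psi_t=\varphi(X_t,u_t)V_t,\ w_t=1.
\]
Then, under Assumption~\ref{ass:smooth}, for $0\le n\le N$,
\[
\Big\|\sum_{j<n}\int_{I_j}(\psi_t-\psi_{t_j})\,w_t\dd t\Big\|_\Omega\le Ch.
\]
\end{lemma}

\begin{proof}
The control is constant on $I_j$, so It\^o's formula gives $\mathrm{d}\psi_t=\alpha_t\dd t+\beta_t\dd W_t$ there. The sum $|\alpha_t|+|\beta_t|$ is at most $C$ in case (i) and at most $C(|V_t|+|v_t|)$ in case (ii). For $t\in I_j$ put $\kappa_t=\int_t^{t_{j+1}}w_s\dd s$. Integration by parts on each $I_j$ turns the sum in the statement into
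\[
\int_0^{t_n}\alpha_t\kappa_t\dd t+\int_0^{t_n}\beta_t\kappa_t\dd W_t,
\]
whose second moment is at most $C\int_0^T\kappa_t^2\,\E[\alpha_t^2+\beta_t^2]\dd t$. This is at most $Ch^2$: in case (i) because $\kappa_t^2\le h\int_{I_j}v_s^2\dd s$ on $I_j$, and in case (ii) because $|\kappa_t|\le h$.
\end{proof}

\begin{proposition}\label{prop:bias}
Under Assumption~\ref{ass:smooth}, $\|\E g(u)-\nabla J(u)\|_2\le Ch$ for every $u\in\K_N$.
\end{proposition}

\begin{proof}
\emph{Replacing integrals by sums.} Since $u$ is a step function, the noise terms of $X_{t_n}$ and $x_n$ coincide. Lemma~\ref{lem:rect}(i), with $\varphi=b$ and a constant direction, gives
\[
\|X_{t_n}-x_n\|_\Omega\le Lh\sum_{j<n}\|X_{t_j}-x_j\|_\Omega+Ch.
\]
Hence $\|X_{t_n}-x_n\|_\Omega\le Ch$ by Gronwall's inequality. For $c\in\{b,r\}$, define $R_n^c$ by
\begin{equation}\label{eq:R}
\int_0^{t_n}\big(c_x(X_t,u_t)V_t+c_u(X_t,u_t)v_t\big)\dd t=h\sum_{j<n}\big(c_x^jV_{t_j}+c_u^j\bar v_j\big)+R_n^c.
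\end{equation}
The two cases of Lemma~\ref{lem:rect} and the Cauchy--Schwarz inequality give
\[
\E|R_n^c|\le Ch+Lh\sum_{j<n}\|X_{t_j}-x_j\|_\Omega\big(\|V_{t_j}\|_\Omega+|\bar v_j|\big)\le Ch.
\]

\emph{Summation by parts.} Put $U_n=V_{t_n}-R_n^b$. Since $|p_N|\le C$ and $\|p_N-\Phi_x(X_T,\Gamma)\|_\Omega\le Ch$, formulas \eqref{eq:grad} and \eqref{eq:R} yield
\begin{equation}\label{eq:grad2}
\langle\nabla J(u),v\rangle=\E\Big[p_NU_N+h\sum_{n<N}\big(r_x^nV_{t_n}+r_u^n\bar v_n\big)\Big]+O(h).
\end{equation}
By \eqref{eq:V} and \eqref{eq:R}, we have $U_0=0$ and
\[
U_{n+1}-U_n=hB_n+\sigma_u^n\xi_n,\qquad\text{where }B_n=b_x^nV_{t_n}+b_u^n\bar v_n.
\]
Together with \eqref{eq:p} and $f_n=y_nb_x^n+r_x^n$, this gives the pathwise identity
\begin{equation}\label{eq:parts}
\begin{aligned}
p_{n+1}U_{n+1}-p_nU_n
&=p_{n+1}(hB_n+\sigma_u^n\xi_n)-hf_nU_n\\
&=h\big(y_nb_u^n\bar v_n-r_x^nV_{t_n}\big)+p_{n+1}\sigma_u^n\xi_n+hf_n\big(R_n^b-\tfrac h2B_n\big).
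\end{aligned}
\end{equation}
As $f_n$ is bounded, the last term has expectation $O(h^2(1+|\bar v_n|))$, and these errors add up to $O(h)$. Sum \eqref{eq:parts} over $n$ and substitute into \eqref{eq:grad2}. The terms $r_x^nV_{t_n}$ cancel, leaving
\[
\langle\nabla J(u),v\rangle=\sum_{n<N}\E\big[h(y_nb_u^n+r_u^n)\bar v_n+p_{n+1}\sigma_u^n\xi_n\big]+O(h).
\]
The factor $\sigma_u^n$ is deterministic and bounded. By Lemma~\ref{lem:z}, the right-hand side therefore equals
\[
h\sum_{n<N}\E[g_n]\,\bar v_n+O(h)=\langle\E g(u),v\rangle+O(h).
\]
Taking the supremum over $\|v\|_2=1$ completes the proof.
\end{proof}

\subsection{Convergence of the iteration}

We can now prove the main result, which contains \cite[Theorem 1]{sspd}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:convex} hold, and let $2\lambda\theta>1$. Then the iterates \eqref{eq:sgd} satisfy, for all $K\ge1$,
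\[
\E\|u^{K+1}-u^*\|_2^2\le C\Big(\frac NK+\frac1{N^2}\Big).
\]
\end{theorem}

\begin{proof}
The projection $\mathcal{P}_{\K}$ onto $\K$ acts by projecting each value of a function onto $\mathcal{C}$. It thus sends the step function $u^k-\eta_kg^k$ into $\K_N$, so $u^{k+1}=\mathcal{P}_{\K}(u^k-\eta_kg^k)$. Write $e^k=u^k-u^*$, and let $\E^k$ denote expectation conditional on everything before iteration $k$. Since $\mathcal{P}_{\K}$ is nonexpansive and fixes $u^*$, Lemma~\ref{lem:bound} gives
\[
\E^k\|e^{k+1}\|_2^2\le\|e^k\|_2^2-2\eta_k\langle\E^kg^k,e^k\rangle+C\eta_k^2N.
\]
Fix $\mu$ with $1/\theta<\mu<2\lambda$. By \eqref{eq:mono}, Proposition~\ref{prop:bias} and Young's inequality,
\[
2\langle\E^kg^k,e^k\rangle\ge2\lambda\|e^k\|_2^2-Ch\|e^k\|_2\ge\mu\|e^k\|_2^2-Ch^2.
\]
Put $a_k=\E\|e^k\|_2^2$ and $\varepsilon_k=N/(k+M)+N^{-2}$. For a constant $C_0$ independent of $k$ and $N$, we obtain
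\[
a_{k+1}\le\Big(1-\frac{\mu\theta}{k+M}\Big)a_k+\frac{C_0\,\varepsilon_k}{k+M}.
\]
Let $k_0=\lceil\mu\theta\rceil$. For $k\le k_0$ we have $a_k\le C$ by \eqref{eq:mono}, and $\varepsilon_k\ge1/(k_0+M)$. So there is $A\ge C_0/(\mu\theta-1)$, independent of $N$, with $a_k\le A\varepsilon_k$ for $k\le k_0$. If $a_k\le A\varepsilon_k$ for some $k\ge k_0$, then
\[
a_{k+1}\le\Big(1-\frac1{k+M}\Big)A\varepsilon_k\le\frac{k+M}{k+M+1}\,A\varepsilon_k\le A\varepsilon_{k+1}.
\]
By induction, $a_{K+1}\le A\varepsilon_{K+1}\le A(N/K+N^{-2})$.
\end{proof}

In particular, the root mean-square error is $O(1/N)$ when $K$ is proportional to $N^3$.

\begin{remark}[Comparison of hypotheses]\label{rem:compare}
Assumption~\ref{ass:convex} is the second of the four inequalities assumed in \cite[Lemma 8]{sspd}. The step size condition in \cite{sspd} is $\lambda\theta-4C_L\theta^2/(1+M)>1$ with $C_L>0$, which implies $2\lambda\theta>1$. We have not used the other three inequalities, the Lipschitz continuity of $u^*$, or the ellipticity of $\sigma$.

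Assumption~\ref{ass:smooth} follows from \cite[Assumption 1]{sspd} together with the conditions $b\in C_b^4$ and $f=b_xy+r_x\in C_b^{4,4}$ imposed in their theorem. This is immediate if $C_b^{4,4}$ refers to the variables $(x,u)$. If it refers only to $(x,y)$, uniformly in $u$, the bound on $r_{uxx}$ follows by interpolation. Fix $u$ and put $D_\epsilon=(r(\cdot,u+\epsilon)-r(\cdot,u))/\epsilon$. Since $r_u$ is assumed Lipschitz there, we have $\|D_\epsilon-r_u(\cdot,u)\|_\infty\le C\epsilon$, while $\|D_\epsilon^{(5)}\|_\infty\le C/\epsilon$; here $C$ depends on the bounds in \cite{sspd}. The Landau--Kolmogorov inequality \cite{kolm} on $\R$,
\[
\|F^{(j)}\|_\infty\le C\|F\|_\infty^{1-j/5}\|F^{(5)}\|_\infty^{j/5},\qquad 0\le j\le5,
\]
gives $\|D_\epsilon-D_{\epsilon/2}\|_{C_b^2}\le C\epsilon^{1/5}$ for $\epsilon\le1$. Summing over $\epsilon=1,\frac12,\frac14,\dots$ bounds $r_u(\cdot,u)$ in $C_b^2$, uniformly in $u$.
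\end{remark}

\begin{remark}[Higher dimensions]\label{rem:dim}
For vector states and controls, regard $y_n,z_n,f_n,p_n,g_n$ as row vectors. Then \eqref{eq:parts} holds as written, and Lemmas~\ref{lem:z} and~\ref{lem:rect} apply entry by entry. With several Brownian components, there is one $z_n$ and one $\xi_n$ for each component, and the terms containing $\sigma$ are summed over the components. The constants then depend on the dimensions as well.
\end{remark}

\begin{remark}[The Euler scheme]
The algorithm of \cite{abcs} uses $y_n=y_{n+1}+hf_{n+1}$ and $hz_n=y_{n+1}\omega_{n+1}$ in place of the last two lines of \eqref{eq:scheme}. For it, take $p_n=y_n+hf_n$. Then $p_{n+1}=y_n=p_n-hf_n$ and $h\,\E z_n=\E[(p_{n+1}-hf_{n+1})\,\omega_{n+1}]$. Lemmas~\ref{lem:bound} and~\ref{lem:z} hold with the same proofs, the recursion \eqref{eq:stab} being replaced by $d_j\le(1+hL)d_{j+1}+Ch\delta$. Identity \eqref{eq:parts} holds without the term $\frac h2B_n$. Hence Theorem~\ref{thm:main} is also true for the sample-wise Euler algorithm. Under Assumptions~\ref{ass:smooth} and~\ref{ass:convex}, first-order convergence does not require a high-order backward scheme.
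\end{remark}

\section{An explicit example}\label{sec:ex}

Numerical experiments for the algorithm are reported in \cite{sspd}. The following computation, which is not needed for the proof, shows where the two error terms come from.

\begin{example}
Take $T=1$, $X_0=0$, $b=\sigma=u$, $r=x+u^2/2$ and $\Phi=0$. Then
\[
J(u)=\int_0^1\Big((1-t)u_t+\frac12u_t^2\Big)\dd t,\qquad u_t^*=t-1,\qquad\lambda=1.
\]
If $\mathcal{C}=[-1,0]$ and the coefficients are cut off smoothly for large $|u|$, both assumptions hold. Every $u\in\K_N$ satisfies $\|u-u^*\|_2^2\ge1/(12N^2)$, so the term $N^{-2}$ in Theorem~\ref{thm:main} cannot be improved.

If $\mathcal{C}=\R$ and there is no cutoff, the coefficients are unbounded and Assumption~\ref{ass:smooth} fails, but the iteration can be solved exactly. We have $f_n=1$, $y_n=1-t_n$ and $g_n=u_{t_n}+(1-t_n)(1+2\tilde\omega_{n+1}/h)$. For $\theta=M=1$, the value $u_{t_n}^{K+1}$ is the average of $K+1$ independent copies of $(t_n-1)(1+2\tilde\omega_{n+1}/h)$. Therefore
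\[
\E\|u^{K+1}-u^*\|_2^2=\frac{2(N+1)(2N+1)}{3N(K+1)}+\frac1{3N^2}.
\]
The first term comes from the variance of $z_n$, and the second from approximating $u^*$ by a step function.
\end{example}

\end{document}
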